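# Distributed online equilibrium learning in strongly monotone multi-cluster games: Tight bounds when clusters split or merge

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online generalized Nash equilibrium (GNE) learning in multi-cluster games whose clusters change over time, an extension left open by Liu, Wen, Fang, Huang and Chen. There are $n$ agents with bounded scalar decisions, gradients and multipliers, and the pseudo-gradient is strongly monotone and Lipschitz. Feedback is delayed by at most $\tau$ rounds.

Suppose that the costs and constraints are fixed and that the clusters only split, or only merge, along a binary tree. Let $W$ be the sum, over all branchings, of the size of the smaller branch. Take any condition number above one, a nondegenerate gradient bound, a long horizon and the worst communication graph of diameter $D\le n/3$. For every tree, the minimax squared tracking error and the minimax regret plus weighted constraint violation are shown to be $\Theta((\tau+D)W)$. The weight $W$ can be as large as $\frac12n\log_2n$, whereas in potential games the minimax tracking error is $\Theta((\tau+D)n)$ on every tree. For a class of target-following games on the balanced tree, the additional logarithm is shown to appear at coupling strength of order $\log\log n/\log n$.

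## I. Introduction

Multi-cluster games model groups of agents that agree on a decision internally and compete with other groups [2]. In online games, the agents must follow an equilibrium that moves, and the available guarantees depend on the length of its path [3]–[5]. Liu et al. [1] formulated online multi-cluster games with coupled constraints and delayed feedback. Their clusters are fixed, and they name time-varying clusters as a subject for future work.

Once the clusters change, the equilibrium moves even if no cost function does. Its path length is then a consequence of the reorganization and has to be determined. A gradient-tracking algorithm for coalitions that agents may join or leave is given in [6]. Lower bounds for delayed online learning are given in [7]–[9], but they rely on changing costs. No previous work appears to determine the cost of changing clusters.

In distributed optimization, and more generally in potential games, successive splits are cheap. Each split lowers the optimal value, so the squared displacements of the optimum are bounded by a telescoping sum. General games have no such quantity. The closest result is due to Feischl [10]. For uniformly inf-sup stable linear problems on $K$ nested subspaces, the squared increments sum to at most $\mathcal O(K^{1-\gamma})$ times the squared initial error, for some $\gamma>0$. For an unconstrained quadratic game and $n-1$ splits, this gives $\mathcal O(n^{2-\gamma})$, against $\mathcal O(n)$ for potential games.

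This paper determines the correct order for every hierarchy of clusters. Under the assumptions of Section II, the contributions are as follows.

1. The main result is a lower bound of order $(\tau+D)W$ for every hierarchy and every condition number above one, in the parameter range of Theorem 2. It holds for a fixed game known to all agents. The tracking error is incurred by agents whose own cluster never changes.
2. A distributed gradient algorithm attains this order, and it also handles arbitrary changes of clusters. In fixed potential games whose clusters only split or only merge, its regret and tracking error are $\mathcal O((\tau+D)n)$.
3. For target-following games on the balanced hierarchy, the transition between the two behaviors is located at coupling of order $\log\log n/\log n$. For vanishing coupling well above this level, the worst squared path length is found with its exact leading constant.

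The main construction uses one population as a clock, whose splits briefly create a conflict of interest in other clusters just as those split. The pulses come from the kernel in Menshov's divergent orthogonal series [11], which also underlies the unboundedness of triangular truncation [12]. Other borrowed tools are the partition distance [13], heavy paths [14], the contraction argument for squared path length [15], random blocks [7], and the placement of information at the far end of a graph [16].

Section II formulates the problem, and Section III gives the algorithm. Section IV states the results, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

**Notation.** Let $[n]=\{1,\dots,n\}$. The Euclidean norm, and the induced matrix norm, are written $\|\cdot\|$, and $\|x\|_Z^2=\sum_{j\in Z}x_j^2$. The indicator vector of a set $C$ is $\mathbf 1_C$. The maps $[\cdot]_+$ and $\mathrm{sat}(\cdot)$ project each coordinate onto $[0,\infty)$ and $[-1,1]$, respectively. For a partition $\pi$ of $[n]$, the orthogonal projection $P_\pi$ averages a vector over each block. Unless stated otherwise, constants depend only on the parameters $R,G,\sigma,L,\vartheta$ below.

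## II. Problem Formulation

Agent $j\in[n]$ chooses $x_j\in[-R,R]$, and $\Omega=[-R,R]^n$. At round $t\in[T]$, the clusters are the blocks of a partition $\pi_t$. Agent $j$ has a constraint function $g_j^t:\mathbb R\to\mathbb R^m$ and a cost $f_j^t(x)$. As in [1], this cost does not depend on the decisions of the other members of its cluster.

Each cluster minimizes the sum of its members' costs, subject to agreement among them and to the coupled constraint. Put

$$g^t(x)=\sum_{j}g_j^t(x_j),\qquad \chi^t=\{x\in\Omega:\ P_{\pi_t}x=x,\ g^t(x)\le0\},$$

and let $F_t(x)=\mathrm{col}(\partial f_j^t(x)/\partial x_j)_{j\in[n]}$ be the pseudo-gradient.

**Definition 1. (vGNE)** The variational GNE at round $t$ is the point $x_t^*\in\chi^t$ such that $\langle F_t(x_t^*),x-x_t^*\rangle\ge0$ for all $x\in\chi^t$.

**Assumption 1. (Convexity and boundedness)** The functions $f_j^t$ and $g_j^t$ are convex and differentiable in $x_j$, with derivatives of norm at most $G$ on $\Omega$. Slater's condition holds, and the coupled constraint has a KKT multiplier at $x_t^*$ of norm at most $\vartheta$.

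**Assumption 2. (Strong monotonicity and smoothness)** Each $F_t$ is $\sigma$-strongly monotone and $L$-Lipschitz on $\Omega$.

These assumptions force $L\ge\sigma$ and $G\ge\sigma R$. The lower bounds require both inequalities to be strict. The condition number is $L/\sigma$.

**Assumption 3. (Delays and connectivity)** Agent $j$ learns $f_j^t$, $g_j^t$ and its cluster in $\pi_t$ just before round $t+\tau_{j,t}$, where $1\le\tau_{j,t}\le\tau$. The agents communicate over a fixed connected undirected graph of diameter $D$, and a message crosses one edge per round.

Write $d=\tau+D$. The system-wise regret of [1], the constraint violation and the tracking error are

$$\mathcal R(T)=\sum_{t=1}^T\sum_{j=1}^n\big(f_j^t(x_{j,t},x^*_{-j,t})-f_j^t(x_t^*)\big),$$

$$\mathcal{CV}(T)=\sum_{t=1}^T\big(\|[g^t(x_t)]_+\|+\|x_t-P_{\pi_t}x_t\|_1\big),\qquad \mathcal E(T)=\sum_{t=1}^T\|x_t-x_t^*\|^2 .$$

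The *loss* is $\mathcal L(T)=\mathcal R(T)+G\,\mathcal{CV}(T)$.

**Remark 1.** Disagreement is counted as a violation because agents could otherwise obtain negative regret by ignoring their clusters. In [1], the positive part of each $g_j^t$ is taken separately. That quantity can grow linearly along the vGNE itself, since one agent may use slack left by another. The positive part of the sum is therefore used here. No result of [1] is used in the proofs.

**Definition 2. (Turnover)** Let $\delta(\pi,\pi')$ be the least number of agents whose deletion makes $\pi$ and $\pi'$ coincide [13]. The turnover is $\Lambda_T=\sum_{t<T}\delta(\pi_t,\pi_{t+1})$.

Taking unions of deleted sets shows that $\delta$ satisfies the triangle inequality. The drift of the functions is $V_T=\sum_{t<T}v_t$, where

$$v_t=\sup_{x\in\Omega}\|F_{t+1}(x)-F_t(x)\|_1+\sup_{x\in\Omega}\|g^{t+1}(x)-g^t(x)\|.$$

A game is *fixed* if its functions do not depend on $t$. A fixed game is *potential* if $F=\nabla\Psi$ for some function $\Psi$.

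**Definition 3. (Hierarchy)** A hierarchy $\mathcal H$ is a rooted binary tree whose leaves are the agents. Each node is identified with the set of leaves below it. The weight of $\mathcal H$ is

$$W(\mathcal H)=\sum_{C}\min\{|C'|,|C''|\},$$

where $C$ ranges over the internal nodes and $C',C''$ are its children. A sequence of partitions *follows* $\mathcal H$ if all its clusters are nodes and it only becomes finer (splitting) or only becomes coarser (merging).

Every splitting or merging sequence follows some hierarchy. Each node is split or formed at most once, so $\Lambda_T\le W(\mathcal H)$. Moreover,

$$n-1\le W(\mathcal H)\le\tfrac12n\log_2n .$$

The upper bound follows by summing $2\min\{a,b\}\le(a+b)\log_2(a+b)-a\log_2a-b\log_2b$ over the nodes.

The *minimax value* of a metric over a class of instances is its worst-case expectation under the best randomized algorithm, on the worst graph of diameter $D$.

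## III. Algorithm Development

Time is divided into blocks of $d$ rounds, and block $k$ starts at $s_k=(k-1)d+1$. One block is long enough for the feedback of its first round to reach every agent. All agents can therefore maintain the same vector $y_k$.

> **Algorithm 1. Block projected gradient method, for agent $j$**
>
> **Initialize:** $y_1=0$ and $\eta=\sigma/L^2$.
>
> **for** $k=1,2,\dots$ **do**
>
> 1. Play the $j$th coordinate of $y_k$ throughout block $k$.
> 2. When the feedback of round $s_k$ arrives, send the neighbors the $j$th coordinate of $F_{s_k}(y_k)$, the function $g_j^{s_k}$, and the smallest index in the cluster of $j$. Relay all new messages.
> 3. Just before round $s_{k+1}$, let $y_{k+1}$ be the projection of $y_k-\eta F_{s_k}(y_k)$ onto $\chi^{s_k}$.
>
> **end for**

**Remark 2.** Each agent evaluates one gradient per block, and no knowledge of $T$ or of the hierarchy is needed. Unlike the algorithm of [1], Algorithm 1 uses a bound on the delays and relays gradient values and constraint functions through the whole network. Its role is to show that the lower bound is attained.

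## IV. Main Results

The upper bounds rest on two lemmas.

**Lemma 1.** Let Assumptions 1 and 2 hold. For $s<t$, put $\delta=\delta(\pi_s,\pi_t)$ and $v=\sum_{r=s}^{t-1}v_r$. There is a constant $c_1\ge1$ such that

$$\max\big\{\|x_t^*-x_s^*\|^2,\ \langle F_t(x_t^*),x_s^*-x_t^*\rangle\big\}\le c_1(\delta+v).\tag{1}$$

Furthermore, every $y\in\chi^s$ satisfies

$$\|[g^t(y)]_+\|\le v,\qquad \|y-P_{\pi_t}y\|_1\le\min\{4R\delta,\ 2\sqrt\delta\,\|y-x_t^*\|\}.\tag{2}$$

*Proof:* See Appendix A.

**Lemma 2.** Let Assumptions 1–3 hold. Let $w_r\ge v_r$ be numbers such that the left side of (1) is at most $\sum_{r=s}^{t-1}w_r$ for all $s<t$. Then Algorithm 1 satisfies $\max\{\mathcal R(T),\mathcal E(T)\}=\mathcal O\big(d(n+\sum_{r<T}w_r)\big)$.

*Proof:* See Appendix B.

**Theorem 1.** Let Assumptions 1–3 hold.

(a) For every sequence of partitions, Algorithm 1 satisfies

$$\max\{\mathcal R(T),\mathcal{CV}(T),\mathcal E(T)\}=\mathcal O\big(d(n+\Lambda_T+V_T)\big).$$

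(b) If the game is fixed and potential and the partitions follow $\mathcal H$, then $\max\{\mathcal R(T),\mathcal E(T)\}=\mathcal O(dn)$. The violation is $\mathcal O(dn)$ under splitting and $\mathcal O(d\sqrt{nW(\mathcal H)})$ under merging.

*Proof:* See Appendix C.

For a fixed game following $\mathcal H$, part (a) gives $\mathcal O(dW(\mathcal H))$. It charges each split as if the two sides had sharply opposed interests. Part (b) shows that a potential game cannot sustain such opposition through many levels. It is shown next that an arbitrarily weak non-potential interaction can.

A *chain* in $\mathcal H$ is a sequence $\pi^0,\dots,\pi^K$ of partitions into nodes, in which each step replaces one node by its two children. Thus $K<n$.

**Definition 4. (Target game)** Let $R\ge1$, $\lambda>0$ and $0\le\varepsilon<1$. A target game of coupling $\varepsilon$ for a chain has $g_j\equiv-1$ and

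$$f_j(x)=\tfrac\lambda2\big(x_j-\theta_j(x)\big)^2 .$$

Here $\theta:\Omega\to[-1,1]^n$ is $\varepsilon$-Lipschitz, and $\theta_j$ does not depend on any decision in the cluster of $j$ in $\pi^0$.

The pseudo-gradient $\lambda(x-\theta(x))$ is $\lambda(1-\varepsilon)$-strongly monotone and $\lambda(1+\varepsilon)$-Lipschitz. Its coordinates are bounded by $\lambda(R+1)$. The vGNE $x^k$ for the partition $\pi^k$ is the unique fixed point

$$x^k=P_{\pi^k}\theta(x^k).\tag{3}$$

The next lemma is a form of Menshov's construction [11]. It produces pulses of height one from a matrix of small norm.

**Lemma 3.** For every integer $q\ge2$, there is a matrix $M\in\mathbb R^{q\times3q}$ with $\|M\|\le12/\ln q$ whose partial row sums $p_i(k)=\sum_{l\le k}M_{il}$ satisfy

$$0\le p_i(k)\le1,\qquad p_i(q+i)=1,\qquad p_i(0)=p_i(3q)=0 .$$

*Proof:* See Appendix D.

**Lemma 4.** Let $n\ge6$, $R\ge1$ and $0<\varepsilon\le1/(2R)$, and let $\mathcal H$ be any hierarchy. Each statement below holds for some chain in $\mathcal H$, some target game of coupling $\varepsilon$, and some set $Z$ of agents. In both cases, the agents of $Z$ and at least $n/3$ further agents are singletons throughout.

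(a) The game is potential, and $\sum_k\|x^k-x^{k-1}\|_Z^2=\|x^K-x^0\|_Z^2\ge\varepsilon^2n/32$.

(b) $\sum_k\|x^k-x^{k-1}\|_Z^2\ge c(\varepsilon)W(\mathcal H)$, where $c(\varepsilon)>0$ depends only on $\varepsilon$.

*Proof:* See Appendix E.

**Theorem 2.** Let $L>\sigma$ and $G>\sigma R$. There is a constant $c>0$ with the following property. Let $n\ge6$, $1\le D\le n/3$ and $T\ge2dn$. For every hierarchy $\mathcal H$, and for both splitting and merging, there exist a fixed game, a graph of diameter $D$ and a random sequence following $\mathcal H$, satisfying Assumptions 1–3, on which every algorithm has

$$\mathbb E\,\mathcal E(T)\ge c\,d\,W(\mathcal H),\qquad \mathbb E\,\mathcal L(T)\ge c\,d\,W(\mathcal H).$$

At most one split or merger occurs per round. The algorithm may be randomized, may use messages of any size, and may know the game and the distribution of the sequence. The same statement holds for a potential game with $n$ in place of $W(\mathcal H)$.

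*Proof:* See Appendix F.

**Corollary 1.** Under the conditions of Theorem 2, consider fixed games and sequences following $\mathcal H$. The minimax values of $\mathcal E(T)$ and $\mathcal L(T)$ are

$$\Theta\big((\tau+D)\,W(\mathcal H)\big).$$

Within potential games, the minimax value of $\mathcal E(T)$ is $\Theta((\tau+D)n)$, and so is that of $\mathcal L(T)$ under splitting.

*Proof:* Combine Theorems 1 and 2 with $\Lambda_T\le W(\mathcal H)$ and $n-1\le W(\mathcal H)$. ∎

**Remark 3.** The proof of Theorem 2 counts only the error of the agents in $Z$, whose costs and clusters never change. It also works with $\tau=0$, when every agent knows its current cluster before acting. On an arbitrary graph, the same proof gives the bounds with $\tau$ in place of $d$.

The last theorem determines how much coupling is needed. Let $n=2^H$, and consider the balanced hierarchy, in which every internal node has children of equal size. Let $Q(n,\varepsilon)$ be the supremum of $\sum_k\|x^k-x^{k-1}\|^2$ over its chains and over target games of coupling $\varepsilon$.

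**Theorem 3.** For $\varepsilon\le1/4$, it holds that

$$Q(n,\varepsilon)\le n\min\Big\{\frac{H}{1-\varepsilon^2},\ 4e^{4\varepsilon H}\Big\}.\tag{4}$$

Let $H\to\infty$ and $\varepsilon=\varepsilon(H)\to0$.

(a) If $\varepsilon H/\log H\to0$, then $Q(n,\varepsilon)\le n(\log n)^{o(1)}$.

(b) If $\varepsilon H/\log H\to\infty$, then $Q(n,\varepsilon)=(1+o(1))\,n\log_2n$.

*Proof:* See Appendix G.

**Remark 4.** The constants in Lemma 4 are large and have not been optimized. The separation from potential games is an asymptotic statement in $n$.

## V. Illustrative Examples

**Example 1. (Shape of the hierarchy)** If agents leave one large cluster one at a time, then $W=n-1$. If clusters are repeatedly halved, then $W=\frac12n\log_2n$. Both hierarchies lead from one cluster to $n$ singletons through $n-1$ splits. By Corollary 1, the minimax tracking error per agent is $\Theta(d)$ for the first and $\Theta(d\log n)$ for the second. In potential games it is $\Theta(d)$ for both.

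**Example 2. (Path length)** The analysis in [1] uses the sum $\Phi_T$ of the absolute displacements of the clusters' equilibrium decisions. This can greatly overstate the cost of changing clusters.

Let $n=3p$, with $p$ a power of two, and let $U$ be an orthogonal $p\times p$ matrix with entries $\pm p^{-1/2}$. Take $p$ pairs with targets $(1,-1)$, which split one after another. Let $u$ list the decisions of the first members of the pairs. The other $p$ agents are singletons with targets $\mathrm{sat}(Uu/3)$.

At equilibrium $\|Uu/3\|^2\le p/9$, so at least $5p/9$ of these targets have modulus at most $1/2$. Each of them moves by $1/(3\sqrt p)$ at the next split. Hence $\Phi_T\ge p^{3/2}/6$. The turnover is only $p$, and Theorem 1 bounds all three metrics by $\mathcal O(dn)$.

## VI. Conclusion

For fixed strongly monotone games whose clusters only split or only merge, the minimax loss has been determined up to constants for every hierarchy, under the conditions of Theorem 2. The lower bound applies to every extension of the algorithm of [1] to time-varying clusters. Bandit feedback is not treated here. It also remains open whether the order $n\log n$ can occur when each agent interacts with a bounded number of others.

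## Appendix

### A. Proof of Lemma 1

Let $J$ be a set of $\delta$ agents whose deletion makes $\pi_s$ and $\pi_t$ coincide, and let $y\in\chi^s$. The first bound in (2) follows from $g^s(y)\le0$.

In each cluster of $\pi_t$, the entries of $y-P_{\pi_t}y$ sum to zero, and those outside $J$ are equal. Therefore

$$\|y-P_{\pi_t}y\|_1\le2\sum_{j\in J}|[y-P_{\pi_t}y]_j|.$$

Each term is at most $2R$, and $\|y-P_{\pi_t}y\|\le\|y-x_t^*\|$. With the Cauchy–Schwarz inequality, this proves (2).

The KKT conditions, convexity of $g^t$ and complementary slackness give

$$\langle F_t(x_t^*),z-x_t^*\rangle\ge-\vartheta\|[g^t(z)]_+\|\qquad\text{for all }z\in\Omega\text{ with }P_{\pi_t}z=z.$$

Such a $z$ can be obtained from $x_s^*$ by changing only the coordinates in $J$. Then $\|z-x_s^*\|_1\le2R\delta$ and $\|[g^t(z)]_+\|\le2RG\delta+v$. Hence

$$a:=\langle F_t(x_t^*),x_s^*-x_t^*\rangle\ge-\beta,\qquad \beta:=2RG(1+\vartheta)\delta+\vartheta v .$$

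By symmetry, $a':=\langle F_s(x_s^*),x_t^*-x_s^*\rangle\ge-\beta$. Strong monotonicity gives

$$a+a'+\sigma\|x_t^*-x_s^*\|^2\le2Rv.$$

Thus $a\le2Rv+\beta$ and $\sigma\|x_t^*-x_s^*\|^2\le2Rv+2\beta$, which proves (1). ∎

### B. Proof of Lemma 2

Put $z_k=x^*_{s_k}$, $e_k=\|y_k-z_k\|$ and $\zeta=\sqrt{1-\sigma^2/L^2}$. The map $x\mapsto x-\eta F_{s_k}(x)$ is $\zeta$-Lipschitz. The projection inequality, tested at $z_k$, therefore gives

$$\|y_{k+1}-z_k\|^2+\eta\langle F_{s_k}(z_k),y_{k+1}-z_k\rangle\le\zeta e_k\|y_{k+1}-z_k\|.$$

Both terms on the left are nonnegative, so

$$\|y_{k+1}-z_k\|\le\zeta e_k,\qquad\langle F_{s_k}(z_k),y_{k+1}-z_k\rangle\le e_k^2/\eta .\tag{5}$$

In particular, $e_{k+1}\le\zeta e_k+\|z_{k+1}-z_k\|$. By Minkowski's inequality,

$$\sum_ke_k^2\le(1-\zeta)^{-2}\Big(nR^2+\sum_{r<T}w_r\Big).\tag{6}$$

Let $t$ lie in block $k+1$, and write $y=y_{k+1}$ and $w=\sum_{r=s_k}^{t-1}w_r$. Then $\|y-x_t^*\|^2\le2e_k^2+2w$. By (5),

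$$\begin{aligned}\langle F_t(x_t^*),y-x_t^*\rangle&=\langle F_t(x_t^*),z_k-x_t^*\rangle+\langle F_{s_k}(z_k),y-z_k\rangle+\langle F_t(x_t^*)-F_{s_k}(z_k),y-z_k\rangle\\&\le w+e_k^2/\eta+L\sqrt w\,e_k+2Rw .\end{aligned}$$

The regret of round $t$ is at most $\langle F_t(x_t^*),y-x_t^*\rangle+\frac L2\|y-x_t^*\|^2=\mathcal O(e_k^2+w)$.

Each $e_k^2$ is counted in at most $d$ rounds, and each $w_r$ in at most $2d$ rounds. The first block contributes $\mathcal O(dn)$. Summing and using (6) completes the proof. ∎

### C. Proof of Theorem 1

(a) Apply Lemma 2 with $w_r=c_1(\delta(\pi_r,\pi_{r+1})+v_r)$. In the first block, the violation per round is at most $\|g^t(0)-g^t(x_t^*)\|\le nRG$. In every later round $t$, the decision belongs to $\chi^s$ for some $s$ with $0<t-s<2d$. Summing (2) gives the claim.

(b) Let $s<t$, and define $a,a'$ as in Appendix A. Under splitting, $\chi^s\subseteq\chi^t$. Hence $a\ge0$, and strong convexity of $\Psi$ gives

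$$\Psi(x_s^*)-\Psi(x_t^*)\ge a+\tfrac\sigma2\|x_t^*-x_s^*\|^2 .$$

Under merging, $a'\ge0$, $a\le-a'\le0$ and $\Psi(x_t^*)-\Psi(x_s^*)\ge\frac\sigma2\|x_t^*-x_s^*\|^2$.

In either case $\Psi(x_t^*)$ is monotone in $t$ and varies by at most $2nRG$. Lemma 2 applies with $w_r=(1+2/\sigma)|\Psi(x_{r+1}^*)-\Psi(x_r^*)|$ and bounds the regret and the tracking error by $\mathcal O(dn)$.

Under splitting, there is no violation after the first block. Under merging, (2) and the Cauchy–Schwarz inequality bound the later violation by $2\sqrt{2d\Lambda_T\,\mathcal E(T)}=\mathcal O(d\sqrt{nW(\mathcal H)})$. ∎

### D. Proof of Lemma 3

For integers $u$, let $\phi(u)=1/(u+\frac12)$ if $-q\le u<q$, and $\phi(u)=0$ otherwise. Put $\ell=\sum_{u=0}^{q-1}\phi(u)\ge\ln q$ and

$$M_{il}=\phi(q+i-l)/\ell .$$

In row $i$, the entries with $l\le q+i$ are nonnegative and sum to $1$. The others are nonpositive and sum to $-1$. This proves the claims on $p_i$.

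The sums $S_k(\xi)=\sum_{j\le k}\sin(j\xi)/j$ satisfy $|S_k(\xi)|\le2$ for all $k$ and $\xi$ [17]. The Fourier transform of $\phi$ has modulus

$$4\Big|\sum_{u=0}^{q-1}\frac{\sin((2u+1)\xi/2)}{2u+1}\Big|=4\big|S_{2q}(\xi/2)-\tfrac12S_q(\xi)\big|\le12 .$$

Since $M$ is a submatrix of convolution with $\phi/\ell$, it follows that $\|M\|\le12/\ln q$. ∎

### E. Proof of Lemma 4

*Step 1: A clock.* Order the leaves so that every node is an interval, and give them alternating signs $b_j=\pm1$. The signs in any node sum to $0$ or $\pm1$.

Let $X$ be a disjoint union of nodes of size at least two, and restrict $b$ to $X$. Starting from these nodes, split one node at a time until only singletons remain. The projections are nested, so the increments of $P_\pi b$ are orthogonal to each other and to its initial value.

A block $C$ contributes at most $1/|C|$ to $\|P_\pi b\|^2$. Each increment therefore has squared norm at most $2$. Also, $\|P_\pi b\|^2$ starts at no more than $|X|/4$ and ends at $|X|$. The squared norms of the increments thus sum to at least $3|X|/4$.

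*Step 2: Proof of (a).* Descending from the root through larger children gives a node $X$ with $n/6<|X|\le n/3$. Give each $j\in X$ a distinct partner $j'\notin X$, and let $Z$ be the set of partners. Put

$$\theta_j(x)=b_j/2+\varepsilon x_{j'},\qquad\theta_{j'}(x)=\varepsilon x_j ,$$

and let all other targets be zero. The targets lie in $[-1,1]$ because $\varepsilon R\le1/2$. The Jacobian of $\theta$ is symmetric with norm $\varepsilon$, so the game is potential.

Keep all agents outside $X$ as singletons, and split $X$ as in Step 1. By (3), the equilibrium equals $P_\pi b/(2-2\varepsilon^2)$ on $X$, and $x_{j'}=\varepsilon x_j$. Its increments on $Z$ are orthogonal, and their squared norms sum to at least $\frac{\varepsilon^2}4\cdot\frac34|X|\ge\varepsilon^2n/32$.

*Step 3: Levels.* Let $\rho_0=\{[n]\}$, and call the blocks of $\rho_h$ with at least two agents the *cells of level $h$*. To obtain $\rho_{h+1}$, descend from each cell $C$ through larger children, breaking ties arbitrarily, until a leaf is reached. Replace $C$ by that leaf and the siblings of the nodes entered. These *fragments* of $C$ have size at most $|C|/2$. Hence cells of level $h$ have size at most $n2^{-h}$, and they exist only for $h<\log_2n$.

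The descent from $C$ accounts for $|C|-1$ in $W=W(\mathcal H)$, and every internal node lies on exactly one descent. If $\nu_h$ is the total size of the cells of level $h$, then $W\le\sum_h\nu_h$.

Fix an integer $h_0\ge8$, depending only on $\varepsilon$, such that

$$\frac{43200}{\varepsilon^2h_0}+21\cdot2^{-h_0/4}\le\frac1{10}.\tag{7}$$

If $W<2(h_0+7)n$, then (b) follows from (a). Assume otherwise. The levels with $h<h_0$ or $\nu_h<n2^{-h/4}$ contribute at most $(h_0+7)n\le W/2$ to $\sum_h\nu_h$. So there is a first level $h_*\ge h_0$ with $\nu:=\nu_{h_*}\ge n2^{-h_*/4}$, and

$$\sum_{h\ge h_*}\nu_h\ge W/2 .$$

Since $2^{h_0}\le2^{h_*}\le n$, one has $\nu\ge n^{3/4}$ and $\sqrt n\le\nu2^{-h_0/4}$. Cells of level $h\ge h_*$ have size at most $\nu2^{-3h/4}\le\nu/42$.

Distribute the cells of level $h_*$ among six groups, always adding to the smallest group. Each group receives between $\nu/7$ and $\nu/5$ agents. One of them, $Y$, contains cells of levels $h\ge h_*$ whose sizes sum to at least $W/12$. Call two of the other groups $X$ and $Z$.

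The partition $\pi^0$ consists of the level-$h_*$ cells in $X\cup Y$ and of singletons elsewhere. At least $2n/5$ agents lie outside $X\cup Y\cup Z$.

*Step 4: Conflict patterns.* Let $C\subseteq Y$ be a cell of level $h\ge h_*$. Its fragments can be grouped into two sets with $|C|/3\le|C^+|\le|C^-|$. Indeed, take one fragment of size at least $|C|/3$ if there is one. Otherwise, collect fragments until this size is first reached, and let $C^+$ be the smaller of the collection and its complement. Put

$$s_C=\mathbf 1_{C^+}-\frac{|C^+|}{|C^-|}\mathbf 1_{C^-}.$$

This vector has entries in $[-1,1]$, sums to zero, is constant on each fragment, and satisfies $|C|/2\le\|s_C\|^2\le|C|$. Two distinct cells are either disjoint, or one lies in a fragment of the other. Hence the vectors $s_C$ are mutually orthogonal.

For $h_*\le h<\log_2n$, let $q_h=2^{\lfloor h/2\rfloor}$. Cells of level $h$ have size at most $\nu/q_h$. Those in $Y$ can therefore be distributed greedily into $q_h$ batches, possibly empty, of at most $2\nu/q_h$ agents each. Let $s_{h,i}$ be the sum of $s_C$ over batch $i$. Let $M^h$ be the matrix of Lemma 3 for $q_h$, with partial row sums $p_i^h$. Since $\ln q_h\ge h/5$, one has $\|M^h\|\le60/h$.

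*Step 5: Ticks.* Put $\alpha_h=7200\nu/(\varepsilon^2h^2q_h)$. Cut the sequence of splits of $X$ from Step 1 into consecutive runs, called *ticks*. For $h=h_*,h_*+1,\dots$ in turn, form $3q_h$ ticks. Each ends as soon as the accumulated increment $u_{h,l}$ of $P_\pi b$ satisfies $\|u_{h,l}\|^2\ge\alpha_h$.

Then $\|u_{h,l}\|^2\le\alpha_h+2$. There are enough splits to form all the ticks, because (7) gives

$$\sum_h3q_h(\alpha_h+2)\le\frac{43200\,\nu}{\varepsilon^2h_*}+21\sqrt n\le\frac\nu{10}\le\frac34|X| .$$

The convergence of $\sum h^{-2}$ is what allows one clock to serve every level.

*Step 6: The game.* Define

$$B=\sum_h\sum_{i=1}^{q_h}\sum_{l=1}^{3q_h}M^h_{il}\,\frac{s_{h,i}\,u_{h,l}^\top}{\|u_{h,l}\|^2}.$$

The vectors $s_{h,i}$ are mutually orthogonal, and so are the vectors $u_{h,l}$. Therefore

$$\|B\|^2\le\max_h\ \frac{2\nu}{q_h}\cdot\frac{3600}{h^2}\cdot\frac1{\alpha_h}=\varepsilon^2 .$$

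Set $\theta_j=b_j$ on $X$ and $\theta_j(x)=\mathrm{sat}([Bx]_j)$ on $Y$. The targets on $Y$ depend only on decisions in $X$.

The chain performs the ticks in order. Immediately after tick $q_h+i$ of level $h$, it splits the cells of batch $i$ of that level into their fragments, one node at a time.

By (3), the equilibrium on $X$ is $P_\pi b$. After tick $k$ of level $h$, the equilibrium $x$ thus satisfies

$$Bx=\sum_ip_i^h(k)\,s_{h,i},$$

because earlier levels contribute zero by Lemma 3. The batches of one level are disjoint, so the saturation is inactive.

While batch $i$ is being split, the clock does not move and the target on the batch equals $s_{h,i}$. The equilibrium on the batch moves from $0$ to $s_{h,i}$ by orthogonal increments. Summing over all batches gives

$$\sum_k\|x^k-x^{k-1}\|_Y^2\ge\sum_C\|s_C\|^2\ge W/24 .$$

Finally, choose the $\lceil|Y|/2\rceil$ agents of $Y$ that contribute most to this sum. Give each such $j$ a distinct partner $j'\in Z$ with $\theta_{j'}(x)=\varepsilon x_j$, and set all remaining targets to zero. The equilibria on $X\cup Y$ are unchanged. The whole map $\theta$ is $\varepsilon$-Lipschitz, since its two nonconstant parts depend on the disjoint sets $X$ and $Y$. The squared increments on $Z$ sum to at least $\varepsilon^2W/48$, which proves (b). ∎

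### F. Proof of Theorem 2

Changing the unit of the decisions, with the corresponding quadratic rescaling of the costs, multiplies $R$ and $G$ by a common factor and preserves $\sigma$ and $L$. One may therefore assume $R\ge1$ and $G>\sigma(R+1)$. Choose $0<\varepsilon\le1/(2R)$ so small that $\lambda=\sigma/(1-\varepsilon)$ satisfies $\lambda(1+\varepsilon)\le L$ and $\lambda(R+1)\le G$. The games of Lemma 4 then satisfy Assumptions 1 and 2.

Take the construction of Lemma 4(b), or of Lemma 4(a) in the potential case. For merging, reverse the chain.

Arrange the agents in layers $0,\dots,D$. Layer $D$ is $Z$. Each of the layers $1,\dots,D-1$ contains one further permanent singleton, and all other agents are in layer $0$. Join two agents if their layers differ by at most one. The graph has diameter $D$, and every cluster induces a connected subgraph. Set all delays to $\tau$.

Use $K$ epochs of $d+1$ rounds, which fit into the horizon. During the first $d$ rounds of epoch $k$, the partition is $\pi^{k-1}$ or $\pi^k$, according to one independent fair coin. In the last round it is $\pi^k$. After the last epoch it stays constant.

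Only feedback delivered in layer $0$ depends on this coin. It first arrives $\tau$ rounds after the epoch starts and needs $D$ more rounds to reach $Z$. The decisions of $Z$ in the first $d$ rounds of the epoch are therefore independent of the coin. In each such round,

$$\mathbb E\|x_t-x_t^*\|^2\ge\tfrac14\|x^k-x^{k-1}\|_Z^2 .$$

Summing and applying Lemma 4 proves the bound on $\mathcal E(T)$.

In a target game, the regret of round $t$ equals $\langle F(x_t^*),x_t-x_t^*\rangle+\frac\lambda2\|x_t-x_t^*\|^2$. By (3), $P_{\pi_t}F(x_t^*)=0$. The inner product thus equals $\langle F(x_t^*),x_t-P_{\pi_t}x_t\rangle$, which is at least $-G\|x_t-P_{\pi_t}x_t\|_1$. Hence $\mathcal L(T)\ge\frac\sigma2\mathcal E(T)$. ∎

### G. Proof of Theorem 3

Write $P_k=P_{\pi^k}$ and $\theta^k=\theta(x^k)$.

*Step 1: The first upper bound.* If step $k$ splits the node $C$, then (3) gives the orthogonal decomposition

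$$x^k-x^{k-1}=(x^k-P_{k-1}x^k)+P_{k-1}(\theta^k-\theta^{k-1}).$$

The first term has squared norm at most $|C|$. Hence $(1-\varepsilon^2)\|x^k-x^{k-1}\|^2\le|C|$. The sizes of the internal nodes sum to $nH$.

*Step 2: The second upper bound.* This step uses the dyadic decomposition from the Rademacher–Menshov theorem [11]. Let $\omega_j^2$ be the largest sum of squared increments over subsequences of the chain with $2^j$ steps, with repetitions allowed. Relabel such a subsequence as $0,\dots,2^j$, and put $E_k=P_k-P_{k-1}$. These are mutually orthogonal projections, and

$$x^k-x^{k-1}=E_k\theta^{k-1}+P_k(\theta^k-\theta^{k-1}).$$

Let $k_i$ be $k-1$ rounded down to a multiple of $2^i$. Then $\theta^{k-1}=\theta^0+\sum_{i=0}^{j-1}(\theta^{k_i}-\theta^{k_{i+1}})$. For fixed $i$, each nonzero difference is an increment between consecutive multiples of $2^i$. Grouping the indices $k$ that share an increment gives

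$$\sum_k\|E_k(\theta^{k_i}-\theta^{k_{i+1}})\|^2\le\varepsilon^2\omega_{j-i}^2 .$$

By Minkowski's inequality, $\omega_j\le\sqrt n+\varepsilon\omega_j+\varepsilon\sum_{i=1}^j\omega_i$.

Put $\Sigma_j=\sqrt n+\varepsilon\sum_{1\le i<j}\omega_i$. Since $\varepsilon\le1/4$, one has $\omega_j\le2\Sigma_j$ and $\Sigma_{j+1}\le(1+2\varepsilon)\Sigma_j$. Thus $\omega_H\le2\sqrt n\,e^{2\varepsilon H}$. Every chain has fewer than $2^H$ steps, so (4) and (a) follow.

*Step 3: Populations for (b).* The clock construction is iterated, with each population serving as the clock of the next. Define

$$S=\lceil\log_2H\rceil,\quad \log_2q=\big\lceil\sqrt{H/(S\varepsilon)}\big\rceil,\quad h_*=(S+2)\log_2q+2,\quad H'=H-h_* .$$

Let $A$ be the largest power of two not exceeding $(\varepsilon\ln q/24)^2$. Since $\varepsilon H/S\to\infty$, one has $h_*=o(H)$, $A\to\infty$ and $S/q\to0$. For large $H$, also $4\le A\le q$ and $A^S\ge H^2$.

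There are $q$ nodes of size $n/q$. Give $\lceil qHA^{-S}\rceil$ of them to a population $X_0$, and $\lceil qA^{i-S}\rceil$ to a population $X_i$ for each $1\le i<S$. These populations contain at most

$$n\Big(\frac1H+\frac1{A-1}+\frac Sq\Big)=o(n)$$

agents. The remaining agents form $X_S$. The chain starts with all nodes of depth $h_*$.

*Step 4: Batches.* List the internal nodes of depth at least $h_*$ in $X_i$ by increasing depth. Cut an initial part of this list into consecutive batches, each of total size $a_i=nA^{i-S}q^{-i-1}$. Take $Jq^i$ batches, where $J=q|X_S|H'/n$ is an integer.

The batches have total size $|X_S|H'A^{i-S}$. For $i\ge1$, this is at most the available total $|X_i|H'$. For $i=0$, it is at most $|X_0|$, so all batches of $X_0$ lie at depth $h_*$. Cut each batch into $4q$ consecutive parts of equal total size. All cuts are exact, since the node and part sizes are powers of two, $n2^{-h_*}=a_S/(4q)\le a_i/(4q)$, and $a_i$ divides $|X_i|$.

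For $i<S$, the *successors* of the $k$th batch of $X_i$ are the batches $(k-1)q+1,\dots,kq$ of $X_{i+1}$. They lie at one depth, because $qa_{i+1}$ divides $n/q$, and so they are disjoint.

For a node $C$, let $s_C$ equal $1$ on one child and $-1$ on the other. For a batch $\beta$, let $s_\beta$ and $u_{\beta,l}$ be the sums of $s_C$ over the batch and over its $l$th part. Write $\beta(r)$ for its $r$th successor. Append $q$ zero columns to the matrix $M$ of Lemma 3, and put

$$B=\sum_{\beta}\sum_{r=1}^q\sum_{l=1}^{4q}M_{rl}\,\frac{s_{\beta(r)}u_{\beta,l}^\top}{\|u_{\beta,l}\|^2},$$

where $\beta$ ranges over the batches outside $X_S$. By orthogonality and $a_{i+1}/(a_i/4q)=4A$, one has $\|B\|\le\sqrt{4A}\,\|M\|\le\varepsilon$.

The target on $X_0$ is the sum of its vectors $s_\beta$. Elsewhere it is $\mathrm{sat}(Bx)$. The targets on $X_{i+1}$ depend only on decisions in $X_i$, so this is a target game of coupling $\varepsilon$.

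*Step 5: The chain.* To run a batch, split its nodes in order. If it has successors, pause after part $q+r$ to run its $r$th successor, for each $r\in[q]$. Run the batches of $X_0$ in order. Every population is then split in the order of its list, and it has at most one batch in progress at any time.

Let $\varphi_\beta\in[0,1]^{4q}$ list the fractions of the parts of $\beta$ that have been split. Define $\gamma_\beta=1$ for the batches of $X_0$, and $\gamma_{\beta(r)}=\gamma_\beta[M\varphi_\beta]_r$. By Lemma 3, the factor $[M\varphi_\beta]_r$ lies in $[0,1]$, and it vanishes unless $\beta$ is in progress.

The vector $P_\pi s_C$ equals $s_C$ if $C$ has been split, and zero otherwise. It follows from (3), by induction on $i$, that the equilibrium target on $X_i$ is $\sum_\beta\gamma_\beta s_\beta$, summed over the batches of $X_i$. The saturation is inactive, because the nonzero terms have disjoint supports.

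When a node $C$ of a batch $\beta$ is split, every batch above $\beta$ in the recursion is paused at the peak of the relevant pulse. Thus $\gamma_\beta=1$, and the equilibrium on $C$ changes by $s_C$, whose squared norm is $|C|$. Summing over the nodes of $X_S$ gives

$$Q(n,\varepsilon)\ge|X_S|H'=(1-o(1))\,nH .$$

Together with (4), this proves (b). ∎

## References

[1] B. Liu, G. Wen, X. Fang, T. Huang, and G. Chen, "Distributed online generalized Nash equilibrium learning in multi-cluster games: A delay-tolerant algorithm," arXiv:2407.03578, 2024.

[2] J. Zhou, Y. Lv, G. Wen, J. Lv, and D. Zheng, "Distributed Nash equilibrium seeking in consistency-constrained multi-coalition games," arXiv:2106.10513, 2021.

[3] K. Lu, G. Li, and L. Wang, "Online distributed algorithms for seeking generalized Nash equilibria in dynamic environments," arXiv:2004.00525, 2020.

[4] M. Meng, X. Li, Y. Hong, J. Chen, and L. Wang, "Online game with time-varying coupled inequality constraints," arXiv:2306.15954, 2023.

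[5] B. Duvocelle, P. Mertikopoulos, M. Staudigl, and D. Vermeulen, "Multi-agent online learning in time-varying games," arXiv:1809.03066, 2018.

[6] D. Lei, J. Wang, J. Liu, F. Xiao, and Y. Zheng, "Distributed Nash equilibrium seeking for open multi-coalition games: A mass-preserving gradient-tracking-based algorithm," arXiv:2610.08311, 2026.

[7] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[8] Y. Wan, C. Yao, Y. Ma, M. Song, and L. Zhang, "Non-stationary delayed online convex optimization: From full-information to bandit setting," arXiv:2305.12131.

[9] H. Qiu, M. Zhang, and J. Achddou, "Decentralized online convex optimization with unknown feedback delays," arXiv:2601.07901, 2026.

[10] M. Feischl, "Inf-sup stability implies quasi-orthogonality," arXiv:2008.12198.

[11] D. Menchoff, "Sur les séries de fonctions orthogonales," *Fund. Math.*, vol. 4, 1923.

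[12] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

[13] D. Gusfield, "Partition-distance: A problem and class of perfect graphs arising in clustering," *Inf. Process. Lett.*, vol. 82, 2002.

[14] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, vol. 26, 1983.

[15] L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou, "Improved dynamic regret for non-degenerate functions," in *Proc. NeurIPS*, 2017.

[16] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[17] T. H. Gronwall, "Über die Gibbssche Erscheinung und die trigonometrischen Summen $\sin x+\frac12\sin2x+\dots+\frac1n\sin nx$," *Math. Ann.*, vol. 72, 1912.
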